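# On the Uniform Alignment of Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well one orthogonal map can align *every* vector of two embeddings whose inner products nearly agree. Suppose both embeddings lie in the unit ball of $\mathbb R^d$, their inner products differ by at most $\varepsilon$, and one of them has thickness at least $\theta$. We show that the worst-case alignment error is, up to absolute constants,
$$\min\Big\{1,\ d^{1/4}\sqrt\varepsilon,\ \frac{\varepsilon}{\theta^2}\log(1+\theta\sqrt d)\Big\}.$$
The bound does not depend on the number of embedded items, and a semidefinite program attains it. We also show that an orthogonal map can preserve every cross-model retrieval score to within $2\sqrt d\,\varepsilon$, which is optimal in order. Finally, we determine the growth of the two constants in the isometric approximation theorems of Alestalo, Trotsenko and Väisälä: they are of order $d^{1/4}$ and $d^{1/2}$.

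## 1 Introduction

Orthogonal alignment is a standard way to make separately trained embeddings work together. It is used to translate words (Artetxe et al., 2016), to track changes of meaning (Hamilton et al., 2016), to compare neural representations (Williams et al., 2021), and to search an index built by one model with queries encoded by another (Maystre et al., 2025). These uses rest on one fact: two embeddings with identical inner products differ by an orthogonal map.

However, inner products are never identical in practice, and the approximate form of this fact is only partly understood. Its sharp versions control the error averaged over all items. An average can hide a rare word or document that is mapped to the wrong place, so a guarantee for every query requires control of the largest error.

How the largest error grows with the dimension has, to our knowledge, remained open. Existing results have one of three limitations: 1) they bound a mean square, so passing to the maximum introduces the number of items; 2) they bound the maximum with dimension-dependent constants of unknown order; or 3) they concern special sets, such as a ball. We solve the problem up to absolute constants. Our contributions are as follows:

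1. We reduce uniform alignment to weighted least squares, losing only a factor $\sqrt2$ on every instance.
2. We find the worst-case error jointly in the dimension, the discrepancy and the thickness, with matching upper and lower bounds.
3. We prove an optimal bound on cross-model retrieval scores that is linear in the discrepancy.
4. We obtain the same rate for maps that nearly preserve distances, which determines the order of both constants of Alestalo et al. (2001).

Throughout, an **embedding** is a matrix $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_q$ for the $\ell_q$ norm. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 2 Preliminaries and Earlier Results

Two lines of work bear on the problem:

1. Procrustes perturbation bounds, which control the mean square error;
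2. The theory of near-isometries, which controls the maximum error.

### 2.1 Alignment from Procrustes Bounds

The Procrustes problem minimizes $\|QX-Y\|_F$ over orthogonal $Q$. Arias-Castro et al. (2020) bound the minimum in terms of the difference of the Gram matrices and the smallest singular value of $X$. The closest result to ours is that of Maystre et al. (2025), who prove the tight inequality
$$\min_Q\|QX-Y\|_F^2\le\sqrt{2d}\,\|X^TX-Y^TY\|_F. \tag{1}$$
If all inner products agree to within $\varepsilon$, then (1) bounds the largest error by $(2d)^{1/4}\sqrt{n\varepsilon}$. This is uninformative for a large collection.

### 2.2 Alignment from Near-Isometries

A map $f:\mathcal S\to\mathbb R^d$ on a compact set $\mathcal S\subset\mathbb R^d$ is an *$\eta$-near-isometry* if it changes no distance by more than $\eta$. The *width* $\omega$ of $\mathcal S$ is the least width of a slab containing it. For sets of diameter 1 and $\eta\le1$, Alestalo et al. (2001) proved that the uniform distance from $f$ to the Euclidean isometries is at most
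$$c_d\sqrt\eta,\qquad\text{and at most}\qquad c_d'\,\eta/\omega. \tag{2}$$
These theorems are used in ordinal embedding (Arias-Castro, 2017) and shape comparison (Mémoli, 2008). They do not identify the order of the best constants $c_d$ and $c_d'$.

For a ball, the answer is known to be of order $\eta\log d$. The lower bound is due to Matoušková (2002). The upper bound is due to Kalton (2003) for bi-Lipschitz maps and to Vestfrid (2005) for near-isometries. Our formula reduces to this known rate when the thickness is a constant.

## 3 Uniform Alignment Error: a Guarantee for Every Item

When can one embedding stand in for another? We ask that a single orthogonal map work for all items.

**Definition 1 (Uniform alignment error).** Embeddings $X,Y\in\mathbb R^{d\times n}$ are *$\varepsilon$-close* if $|\langle x_i,x_j\rangle-\langle y_i,y_j\rangle|\le\varepsilon$ for all $i,j$. Their uniform alignment error is
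$$\Delta(X,Y)=\min_{Q\in O(d)}\max_i|Qx_i-y_i|.$$

**Definition 2 (Thickness).** The thickness of $X$ is $\min_{|w|=1}\max_i|\langle w,x_i\rangle|$. Equivalently, it is the radius of the largest centered ball inside the convex hull of the vectors $\pm x_i$.

The usual Procrustes solution can be very poor by this criterion. Take $d=1$, $x_1=y_1=1$, and more than $4/\varepsilon^2$ further items with $x_i=-y_i=\varepsilon/2$. These embeddings are $\varepsilon$-close. Least squares selects $Q=-1$ and has maximum error 2, whereas $Q=1$ has maximum error $\varepsilon$.

The remedy is to reweight the items. For a probability vector $\mu$, let $X_\mu$ and $Y_\mu$ have columns $\sqrt{\mu_i}\,x_i$ and $\sqrt{\mu_i}\,y_i$, and put
$$\rho(\mu)=\min_{Q\in O(d)}\|QX_\mu-Y_\mu\|_F,\qquad B_\mu=X_\mu^TX_\mu-Y_\mu^TY_\mu .$$
For $\varepsilon$-close embeddings, $\|B_\mu\|_F\le\varepsilon$. Since $B_\mu$ has rank at most $2d$,
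$$\|B_\mu\|_*\le\sqrt{2d}\,\varepsilon. \tag{3}$$

## 4 How Does the Dimension Affect the Alignment Error?

We start from two lemmas, both proved in the appendix. The first is a classical identity of Fuchs and Caves (1995).

**Lemma 1.** For every $\mu$ there is an orthonormal basis $(u_k)$ of $\mathbb R^n$ with
$$\rho(\mu)^2=\sum_k\big(|X_\mu u_k|-|Y_\mu u_k|\big)^2 .$$

The second shows that the worst weighting determines the uniform error. Amir et al. (2022) obtained a similar rounding guarantee for the sum of unsquared errors, using a different relaxation.

**Lemma 2.** Let $A$ solve the semidefinite program
$$\min_{\|A\|\le1}\ \max_i\ \big(|x_i|^2+|y_i|^2-2\langle y_i,Ax_i\rangle\big),$$
and let $Q$ be an orthogonal polar factor of $A$. Then
$$\max_\mu\rho(\mu)\le\Delta(X,Y)\le\max_i|Qx_i-y_i|\le\sqrt2\max_\mu\rho(\mu).$$

This map $Q$ attains the upper bounds of Theorems 1–3. Computing it requires no knowledge of $\varepsilon$ or of the thickness.

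### 4.1 The Upper Bound for a Special Case: $\theta=0$

We first make no assumption on thickness or on norms.

**Theorem 1.** If $X$ and $Y$ are $\varepsilon$-close, then $\Delta(X,Y)\le(8d)^{1/4}\sqrt\varepsilon$.

*Proof.* For $a,b\ge0$ we have $(a-b)^2\le|a^2-b^2|$. Lemma 1 and (3) therefore give the weighted form of (1):
$$\rho(\mu)^2\le\sum_k|u_k^TB_\mu u_k|\le\|B_\mu\|_*\le\sqrt{2d}\,\varepsilon .$$
Now apply Lemma 2. ∎

Controlling every item thus costs a factor $\sqrt2$ over the mean square bound, in place of $\sqrt n$.

### 4.2 The Upper Bound for the General Case: $\theta>0$

For thick embeddings the error becomes linear in $\varepsilon$.

**Theorem 2.** Suppose that $|x_i|\le1$ for all $i$, that $X$ has thickness at least $\theta>0$, and that $X,Y$ are $\varepsilon$-close with $0<\varepsilon\le\theta^2/8$. Then
$$\Delta(X,Y)\lesssim\frac{\varepsilon}{\theta^2}\log(1+\theta\sqrt d).$$

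The proof, given in the appendix, extends $x_i\mapsto y_i$ approximately to a nearly additive map and then linearizes that map. This outline follows Kalton (2003). It uses the halving argument of Enflo et al. (1975) and a Gaussian form of Maurey's (1974) extension argument.

Two further steps give the sharp dependence on $\theta$. The halving starts from blocks of $\theta^{-2}$ items, so only about $\log(d\theta^2)$ levels remain. Lemma 1 then converts the linear map into an orthogonal one without further loss.

### 4.3 The Two Bounds Capture the Worst Case

Define
$$\Phi(d,\varepsilon,\theta)=\min\Big\{1,\ d^{1/4}\sqrt\varepsilon,\ \frac{\varepsilon}{\theta^2}\log(1+\theta\sqrt d)\Big\},$$
where the last term is omitted if $\theta=0$.

**Theorem 3 (Main theorem).** Let $d\ge1$, $\varepsilon>0$ and $0\le\theta\le1$. Consider $\varepsilon$-close embeddings $X,Y$ in the unit ball of $\mathbb R^d$, where $X$ has thickness at least $\theta$.

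1. Every such pair satisfies $\Delta(X,Y)\lesssim\Phi(d,\varepsilon,\theta)$.
2. If $\theta\le1/4$, some such pair satisfies $\Delta(X,Y)\gtrsim\Phi(d,\varepsilon,\theta)$.

*Proof.* Write $\tau=\theta\sqrt d$ and $\Lambda=\log(1+\tau)$, and note that $\Lambda\gtrsim\min\{1,\tau\}$.

For part 1, the first two bounds follow from $\Delta\le2$ and Theorem 1. The third is Theorem 2 when $\varepsilon\le\theta^2/8$. When $\varepsilon>\theta^2/8>0$, we have $\varepsilon\Lambda/\theta^2\gtrsim\min\{1,\sqrt{d\varepsilon}\}$, so the third bound follows from the first two.

For part 2 with $d=1$, take the single item $x_1=\theta$, $y_1=\min\{1,\sqrt{\theta^2+\varepsilon}\}$. Its error is at least $\min\{3/4,\ \varepsilon/(2\theta+\sqrt\varepsilon)\}\gtrsim\Phi$.

For $d\ge2$, we construct two nearly orthogonal families of vectors and reverse the sign of one family. The next lemma supplies the ingredients, and its proof is in the appendix.

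**Lemma 3.** There is an absolute integer $K$ with the following property. For all $m\ge1$ and $L\ge1$, there are vectors $p_l,r_l\in\{\pm m^{-1/2}\}^m$, $1\le l\le Km$, and maps $\Omega,\Omega':S^{m-1}\to\mathbb R^m$ such that, for all unit $w,w'$:

1. $\sum_l z_lz_l^T\succeq\frac K2I_{2m}$, where $z_l=(p_l,r_l)$;
2. $|\Omega(w)|+|\Omega'(w)|\lesssim1$;
3. $|\Omega(w)|_\infty+\max_l|\langle p_l,\Omega'(w)\rangle-\langle r_l,w\rangle|\lesssim e^{2L}/\sqrt m$;
4. $|\langle\Omega(w),w'\rangle-\langle w,\Omega'(w')\rangle|\lesssim1/L$.

Take $m=\lfloor d/2\rfloor$, $L=\max\{1,\frac14\log\tau\}$ and $\delta=c\,\Phi(d,\varepsilon,\theta)$, where $c$ is a small absolute constant. We may assume that $\delta|\Omega|$ and $\delta|\Omega'|$ are at most $0.1$. Choose a finite set $\mathcal N\subset S^{m-1}$ with $\max_{w\in\mathcal N}\langle w,v\rangle\ge0.9|v|$ for all $v$. In $\mathbb R^m\oplus\mathbb R^m$, define
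$$\begin{aligned}
\mathcal A&=\{\tfrac12(p_l,\delta r_l):l\le Km\}\ \cup\ \{3\theta\,(w,\delta\Omega(w)):w\in\mathcal N\},\\
\mathcal B&=\{(0,\delta e_j):j\le m\}\ \cup\ \{3\theta\,(-\delta\Omega'(w),w):w\in\mathcal N\}.
\end{aligned}$$
If $\theta=0$, omit the vectors indexed by $\mathcal N$. If $d$ is odd, add the remaining coordinate vector to $\mathcal A$. Let $X$ list both families, and set $y_i=x_i$ on $\mathcal A$ and $y_i=-x_i$ on $\mathcal B$. All vectors lie in the unit ball.

*Thickness.* Every unit vector has norm at least $1/\sqrt3$ in one of the two blocks or in the remaining coordinate. In the first case, some vector indexed by $\mathcal N$ has inner product at least $3\theta(0.9/\sqrt3-0.1)\ge\theta$ with it. In the second case, the added coordinate vector suffices.

*Closeness.* Inner products within each family are unchanged, and those across the families change sign. For $x\in\mathcal A$ and $x'\in\mathcal B$, properties 3 and 4 give
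$$|\langle x,x'\rangle|\lesssim\frac{\delta^2}{\sqrt d}+\frac{\delta\theta e^{2L}}{\sqrt d}+\frac{\delta\theta^2}{L}\lesssim\frac{\delta^2}{\sqrt d}+\frac{\delta\theta^2}{\Lambda}\le(c^2+c)\,\varepsilon .$$
The middle step uses $e^{2L}=\max\{e^2,\sqrt\tau\}$ and $\Lambda\lesssim\min\{\tau,\sqrt\tau,L\}$. The terms containing $\theta$ are absent when $\theta=0$. For small $c$, the embeddings are therefore $\varepsilon$-close.

*Alignment error.* Let an orthogonal $Q$ have maximum error $t$, and put $f_j=(0,e_j)$. Averaging over the vectors $\frac12(p_l,\delta r_l)$ and using property 1 gives
$$t^2\ge\frac{\delta^2}{8m}\sum_j|(Q-I)f_j|^2 .$$
The vectors $\delta f_j\in\mathcal B$ give $t\ge\delta|(Q+I)f_j|$ for each $j$. Since $|(Q-I)f_j|^2+|(Q+I)f_j|^2=4$, summing over $j$ yields $4m\le9mt^2/\delta^2$. Hence
$$t\ge2\delta/3, \tag{4}$$
which proves part 2. ∎

Theorem 3 shows that the dimension enters in three ways. Without thickness it costs $d^{1/4}$. For $\theta\le d^{-1/2}$, the linear term is of order $\sqrt d\,\varepsilon/\theta$. For larger $\theta$, the dimension enters that term only through a logarithm.

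## 5 Two Further Results

We now turn to retrieval across models and to maps that nearly preserve distances. Both proofs are in the appendix.

### 5.1 Cross-Model Scores Are More Stable than the Vectors

Suppose that queries are encoded by $X$ and documents by $Y$. After alignment, the score $\langle Qx_i,y_j\rangle$ replaces $\langle y_i,y_j\rangle$. In the unit ball, Theorem 1 and Cauchy–Schwarz bound the change by a multiple of $d^{1/4}\sqrt\varepsilon$. The true worst-case order is the square of this quantity.

**Theorem 4.** If $X,Y$ are $\varepsilon$-close, there is an orthogonal $Q$ such that, for all $i,j$,
$$|\langle Qx_i,y_j\rangle-\langle y_i,y_j\rangle|\le2\sqrt d\,\varepsilon,\qquad |Qx_i-y_i|\le(8d)^{1/4}\sqrt\varepsilon .$$
For every $d\ge2$ and $\varepsilon>0$, there are $\varepsilon$-close embeddings in the unit ball for which every orthogonal map changes some score by $\gtrsim\min\{1,\sqrt d\,\varepsilon\}$.

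In particular, for every query in the collection, any two documents whose scores differ by more than $4\sqrt d\,\varepsilon$ keep their order.

### 5.2 Optimal Isometric Approximation: the Constants Are $d^{1/4}$ and $d^{1/2}$

**Theorem 5.** Let $0<\eta\le1$, and let $\mathcal S\subset\mathbb R^d$ be compact, with diameter at most 1 and width at least $\omega\ge0$. Every $\eta$-near-isometry $f:\mathcal S\to\mathbb R^d$ is within uniform distance $\lesssim\Phi(d,\eta,\omega)$ of a Euclidean isometry. If $d\ge3$ and $\omega\le1/12$, this order is attained by a finite set of diameter at least $1/3$.

Since $\log(1+\tau)\le\tau$, the best constants in (2) satisfy $c_d\lesssim d^{1/4}$ and $c_d'\lesssim\sqrt d$. For the reverse inequalities, take first $\omega=0$ with $\eta=d^{-1/2}$, and then $\omega=1/(12\sqrt d)$ with $\eta\to0$. This gives
$$c_d\asymp d^{1/4},\qquad c_d'\asymp d^{1/2}.$$

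## 6 Conclusion

We have determined the worst-case error of aligning all items of two embeddings from the agreement of their inner products. The rate is independent of the number of items, and it is attained by a semidefinite program followed by a polar decomposition. The same rate governs near-isometries of compact sets, while cross-model scores obey a sharper linear bound. The bounds match up to absolute factors, which we have not optimized.

## 7 Appendix

### 7.1 Proof of Lemma 1

Drop the subscript $\mu$. The solution of the Procrustes problem gives
$$\rho^2=\|X\|_F^2+\|Y\|_F^2-2\|YX^T\|_* , \tag{5}$$
and polar decomposition gives $\|YX^T\|_*=\|(Y^TY)^{1/2}(X^TX)^{1/2}\|_*$. Both sides of the claimed identity thus depend only on the two Gram matrices and the basis, and they do so continuously. By compactness of $O(n)$, it suffices to treat $n\times n$ matrices with $X$ invertible.

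Multiply $Y$ on the left by an orthogonal matrix so that $YX^T\succeq0$. Then $\rho=\|X-Y\|_F$. The matrix $X^{-1}Y=X^{-1}(YX^T)X^{-T}$ is positive semidefinite, so it has an orthonormal eigenbasis with $Yu_k=t_kXu_k$ and $t_k\ge0$. Hence $|(X-Y)u_k|=\big||Xu_k|-|Yu_k|\big|$ for each $k$. ∎

### 7.2 Proof of Lemma 2

The first two inequalities follow from the definitions. Let $\ell_i(A)$ denote the $i$-th objective of the program. By (5) and the duality of the operator and nuclear norms,
$$\min_{\|A\|\le1}\sum_i\mu_i\ell_i(A)=\rho(\mu)^2.$$
The minimax theorem shows that the program has value $\max_\mu\rho(\mu)^2$.

Write the solution as $A=QH$ with $0\preceq H\preceq I$, and let $v_\pm=x_i\pm Q^Ty_i$. Then
$$\ell_i(A)=\tfrac12\langle v_-,(I+H)v_-\rangle+\tfrac12\langle v_+,(I-H)v_+\rangle\ge\tfrac12|Qx_i-y_i|^2 .$$
This proves the last inequality. ∎

### 7.3 Proof of Theorem 2

Write $\kappa=\varepsilon/\theta^2\le1/8$, $\tau=\theta\sqrt d$ and $\Lambda=\log(1+\tau)$. Note that $\theta\le1$. Define the norm
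$$\|w\|_X=\min\{|c|_1:Xc=w\}.$$
By the thickness assumption, $\|w\|_X\le|w|/\theta$.

#### 7.3.1 A Nearly Additive Map

**Lemma 4.** There is a continuous $F:\mathbb R^d\to\mathbb R^d$, with $F(tw)=tF(w)$ for all real $t$, such that
$$\big||F(w)|-|w|\big|\le4\kappa|w|, \tag{6}$$
$$|Yc-F(Xc)|\le9(\varepsilon/\theta)\,|c|_1, \tag{7}$$
$$|F(w+w')-F(w)-F(w')|\le12(\varepsilon/\theta)\,(\|w\|_X+\|w'\|_X). \tag{8}$$

*Proof.* Choose $q\in(1,2]$ with $n^{1-1/q}\le2$. Let $c(w)$ minimize $|c|_q$ subject to $Xc=w$. By strict convexity, $c(w)$ is unique, continuous and homogeneous. It satisfies $|c(w)|_1\le2|c(w)|_q\le2\|w\|_X$. Put $F(w)=Yc(w)$.

Closeness implies
$$|\langle Xc,Xc'\rangle-\langle Yc,Yc'\rangle|\le\varepsilon|c|_1|c'|_1 . \tag{9}$$
Taking $c=c'=c(w)$ gives $\big||F(w)|^2-|w|^2\big|\le4\kappa|w|^2$. This proves (6), and also $|F(w)|\ge|w|/\sqrt2$.

Now suppose that $Xc=0$ and $Yc\ne0$. The projection of $F$ onto $(Yc)^\perp$ is an odd continuous map from $S^{d-1}$ to a space of dimension $d-1$. By the Borsuk–Ulam theorem it vanishes at some unit $w$, so $F(w)$ is parallel to $Yc$. Applying (9) with $c'=c(w)$ gives $|Yc|/\sqrt2\le2\varepsilon|c|_1/\theta$. Therefore
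$$Xc=0\quad\Longrightarrow\quad|Yc|\le3(\varepsilon/\theta)|c|_1 .$$
Apply this to $c-c(Xc)$ to obtain (7), and to $c(w+w')-c(w)-c(w')$ to obtain (8). ∎

#### 7.3.2 A Linear Approximation

**Lemma 5.** Let $\mu$ be a probability vector, and let $(w_k)$ be finitely many vectors in $\mathbb R^d$ with $\sum_k|w_k|^2=\sigma^2$. There is a linear map $A$ such that
$$\Big(\|Y_\mu-AX_\mu\|_F^2+\sum_k|F(w_k)-Aw_k|^2\Big)^{1/2}\le C_1\kappa\,\big(\Lambda+\sigma\log(2d)\big),$$
where $C_1$ is an absolute constant.

*Proof.* We use the following theorem of Batson et al. (2012). For finitely many $z_i\in\mathbb R^N$, there are weights $s_i\ge0$, at most $4N$ of them nonzero, with
$$\sum z_iz_i^T\preceq\sum s_iz_iz_i^T\preceq9\sum z_iz_i^T .$$

Apply it to the vectors $\sqrt{\mu_i}\,(x_i,y_i,1)$. This gives weights $\nu_i=s_i\mu_i$ on at most $12d$ items, with $\sum\nu_i\le9$. Apply it also to the vectors $(w_k,F(w_k))$. This gives at most $8d$ nonzero weights $s_k'$, with $\sum s_k'|w_k|^2\le9\sigma^2$.

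With independent standard Gaussians $\xi_i,\xi_k'$, set
$$(g,h)=\sum_i\xi_i\sqrt{\nu_i}\,(x_i,y_i),\qquad(g',h')=\sum_k\xi_k'\sqrt{s_k'}\,(w_k,F(w_k)).$$
For every $A$, the left side of the lemma is at most $\|h+h'-A(g+g')\|_{L^2}$. The best $L^2$ predictor of $h+h'$ from $g+g'$ is linear, because the two are jointly Gaussian and centered. Choose $A$ to be this predictor, and compare it with the predictor $F$. It remains to bound
$$\|h-F(g)\|_{L^2}+\|h'-F(g')\|_{L^2}+\|F(g+g')-F(g)-F(g')\|_{L^2}. \tag{10}$$

We first show that independent centered Gaussian vectors $v_1,\dots,v_N$ satisfy
$$\Big\|F\Big(\sum v_l\Big)-\sum F(v_l)\Big\|_{L^2}\le17\kappa\lceil\log_2N\rceil\Big(\sum\mathbb E|v_l|^2\Big)^{1/2}. \tag{11}$$
Pad with zeros and add the vectors along a balanced binary tree. The difference in (11) telescopes into terms $F(v+v')-F(v)-F(v')$, one for each internal node. Each term has mean zero because $F$ is odd. By (8), its second moment is at most $288\kappa^2(\mathbb E|v|^2+\mathbb E|v'|^2)$. Terms on the same level are independent, so their second moments add. The triangle inequality over the levels proves (11).

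*First term of (10).* Let $s=\min\{12d,\lceil\theta^{-2}\rceil\}$. Split the support of $\nu$ into at most $\lceil12\tau^2\rceil$ blocks $G_l$ of size at most $s$, and let $(g_l,h_l)$ be the block sums. By (7) and Cauchy–Schwarz,
$$\mathbb E|h_l-F(g_l)|^2\le81(\varepsilon/\theta)^2\,s\sum_{i\in G_l}\nu_i .$$
These differences are independent and centered. Since $\sum_l\mathbb E|g_l|^2\le9$, inequality (11) gives
$$\|h-F(g)\|_{L^2}\le27(\varepsilon/\theta)\sqrt s+51\kappa\big\lceil\log_2\lceil12\tau^2\rceil\big\rceil .$$
The first summand is $\lesssim\kappa\min\{1,\tau\}$. The second vanishes when $12\tau^2\le1$. Both are $\lesssim\kappa\Lambda$.

*Second term.* By homogeneity of $F$ and (11), it is $\lesssim\kappa\sigma\log(2d)$.

*Third term.* We have $\mathbb E\|g\|_X^2\le9\min\{\theta^{-2},12d\}$ and $\mathbb E\|g'\|_X^2\le9\sigma^2/\theta^2$. By (8), the term is $\lesssim\kappa(\min\{1,\tau\}+\sigma)$. Adding the three bounds proves the lemma. ∎

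#### 7.3.3 From a Linear Map to an Orthogonal Map

By Lemma 2, it suffices to prove $\rho(\mu)\lesssim\kappa\Lambda$ for each $\mu$. With the basis of Lemma 1, put
$$a_k=|X_\mu u_k|,\qquad b_k=|Y_\mu u_k|,\qquad D_k=|a_k-b_k|.$$
Then $\rho(\mu)^2=\sum D_k^2$ and $\sum a_k^2\le1$. Let $\gamma=C_2\kappa\log(2d)$ for a large absolute constant $C_2$, and let $J=\{k:D_k>\gamma a_k\}$.

For $k\notin J$, we have both $D_k^2\le\gamma^2a_k^2$ and $D_k^2\le\gamma|a_k^2-b_k^2|$. By (3),
$$\sum_{k\notin J}D_k^2\le\min\{\gamma^2,\gamma\sqrt{2d}\,\varepsilon\}\lesssim\kappa^2\min\Big\{\log^2(2d),\ \frac{\tau^2\log(2d)}{\sqrt d}\Big\}.$$
If $\tau\ge d^{1/8}$, the first entry of the last minimum is $\lesssim\Lambda^2$. If $\tau<d^{1/8}$, the second entry is at most $\min\{1,\tau^2\}\,d^{-1/4}\log(2d)\lesssim\Lambda^2$. In both cases the sum is $\lesssim\kappa^2\Lambda^2$.

For the remaining indices, put $\rho_J^2=\sum_{k\in J}D_k^2$. Apply Lemma 5 to the vectors $w_k=X_\mu u_k$ with $k\in J$, for which $\sigma\le\rho_J/\gamma$. By (6),
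$$D_k\le|(Y_\mu-AX_\mu)u_k|+|Aw_k-F(w_k)|+4\kappa a_k .$$
Taking the $\ell_2$ norm over $J$ gives
$$\rho_J\le\sqrt2C_1\kappa\Lambda+\big(\sqrt2C_1\log(2d)+4\big)\frac{\kappa}{\gamma}\,\rho_J .$$
For large $C_2$, the last term is at most $\rho_J/2$. Hence $\rho_J\lesssim\kappa\Lambda$, and Theorem 2 follows. ∎

### 7.4 Proof of Lemma 3

The construction combines a truncated form of the map of Kalton and Peck (1979) with the iterative Kashin representation of Lyubarskii and Vershynin (2010).

**Random signs.** We use Theorem 4.6.1 of Vershynin (2018). If $G$ is an $N\times k$ matrix of independent uniform signs, then with probability at least $1-2e^{-t^2}$,
$$\big||Gv|-\sqrt N\big|\le C(\sqrt k+t)\quad\text{for all unit }v. \tag{12}$$

Let $M=Km$. Let $P=[p_l]$ and $R=[r_l]$ be $m\times M$ matrices with independent uniform entries $\pm m^{-1/2}$. Apply (12) with $N=M$, $k=2m$ and $t=2$. For a large absolute $K\ge2$, with probability above $0.9$,
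$$\tfrac K2I\preceq\sum_lz_lz_l^T\preceq2KI.$$
This gives property 1, and also $\|P\|,\|R\|\le\sqrt{2K}$.

Next apply (12), with $t^2=6k\log(eM/k)$, to every set of $k\le2m$ columns of $\sqrt m\,P$ and to every $k\times k$ submatrix of $\sqrt m\,R$. In each case there are at most $(eM/k)^{2k}$ choices, so the total failure probability is at most $4\sum_{k\ge1}e^{-4k}<0.1$. Fix $P,R$ for which all these events hold.

Let $E$ be either $P^TP-I$ or $R$. Then $\|E\|\lesssim1$. Moreover, for every real $s>0$, each submatrix of $E$ with at most $s$ rows and at most $s$ columns has norm $\lesssim(s/m)^{1/4}$. For $s\ge m$ this follows from $\|E\|\lesssim1$. For $s<m$ it follows from the events above and the bound $\sqrt{(k/m)\log(eM/k)}\lesssim(k/m)^{1/4}$. In the case $E=P^TP-I$, we pass to a principal submatrix of size at most $2s$.

**Two decompositions.** If $a$ has at most $s$ nonzero entries, then
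$$Ea=b+e,\qquad|b|_\infty\lesssim|a|/\sqrt s,\qquad|e|\lesssim(s/m)^{1/4}|a| . \tag{13}$$
To see this, let $e$ keep the entries of $Ea$ whose absolute value exceeds $\|E\||a|/\sqrt s$. There are at most $s$ of them.

Also, every $v\in\mathbb R^M$ can be written as
$$v=P^Tc+b',\qquad|c|\lesssim|v|,\qquad|b'|_\infty\lesssim|v|/\sqrt m . \tag{14}$$
To prove this, take $s$ to be a small constant multiple of $m$, so that $|e|\le|a|/2$ in (13). Let $a$ keep the entries of $v$ whose absolute value exceeds $|v|/\sqrt s$, and write $(P^TP-I)a=b+e$. Then
$$v=P^T(Pa)+(v-a-b)-e .$$
Here $|Pa|\lesssim|v|$, $|v-a-b|_\infty\lesssim|v|/\sqrt m$ and $|e|\le|v|/2$. Repeat the step on $-e$ and sum the geometric series.

**The maps.** Define
$$\varphi(t)=\min\big\{1,\max\{0,\ L^{-1}\log(|t|\sqrt m)-1\}\big\},\qquad\psi(t)=t\varphi(t),$$
with $\varphi(0)=0$, and apply $\psi$ to vectors entrywise. Thus $\psi(t)=0$ for $|t|\le e^L/\sqrt m$, and $|\psi(t)-t|\le e^{2L}/\sqrt m$ for all $t$. For unit $w$, the vectors $\psi(P^Tw)$ and $\psi(R^Tw)$ have norm at most $\sqrt{2K}$ and at most $s=2Kme^{-2L}$ nonzero entries.

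Apply (13) to $R\psi(P^Tw)$, and let $\Omega(w)$ be the resulting vector $b$. Then
$$|\Omega(w)|_\infty\lesssim e^L/\sqrt m,\qquad|\Omega(w)-R\psi(P^Tw)|\lesssim e^{-L/2}.$$

Applying (13) to $(P^TP-I)\psi(R^Tw)$ and adding $\psi(R^Tw)-R^Tw$ gives
$$P^TP\psi(R^Tw)-R^Tw=b+e,\qquad|b|_\infty\lesssim e^{2L}/\sqrt m,\qquad|e|\lesssim e^{-L/2}.$$
Write $e=P^Tc+b'$ as in (14), and set $\Omega'(w)=P\psi(R^Tw)-c$. Then
$$|P^T\Omega'(w)-R^Tw|_\infty\lesssim e^{2L}/\sqrt m,\qquad|\Omega'(w)-P\psi(R^Tw)|\lesssim e^{-L/2}.$$
Properties 2 and 3 follow.

For property 4, put $\alpha=P^Tw$ and $\beta=R^Tw'$. Up to an error $\lesssim e^{-L/2}\lesssim1/L$, the quantity to be bounded is
$$\Big|\sum_l\alpha_l\beta_l\big(\varphi(\alpha_l)-\varphi(\beta_l)\big)\Big|\le\frac1L\sum_{l:\,\alpha_l\beta_l\ne0}|\alpha_l\beta_l|\,\Big|\log\frac{|\alpha_l|}{|\beta_l|}\Big|\le\frac{|\alpha|^2+|\beta|^2}{2L}\le\frac{2K}{L}.$$
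The middle inequality uses $\log t\le t/2$ for $t\ge1$. ∎

### 7.5 Proof of Theorem 4

Let $B=X^TX-Y^TY$ and $\beta=\sqrt{2d}\,\varepsilon$. We first show that
$$B=B_+-B_-,\qquad B_\pm\succeq0,\qquad\max_i(B_++B_-)_{ii}\le\beta . \tag{15}$$
This is a symmetric form of the known rank bound for the factorization norm (see Linial et al., 2007).

For $\mu$ with positive entries, conjugate the positive and negative parts of $B_\mu$ by $\operatorname{diag}(\mu)^{-1/2}$. This gives a decomposition of $B$ with $\sum_i\mu_i(B_++B_-)_{ii}=\|B_\mu\|_*\le\beta$. The infimum of this sum over all decompositions is concave and nonnegative in $\mu$, so the bound extends to the whole simplex. The minimax theorem now gives (15). The optimum is attained because positive semidefinite matrices with diagonal below a fixed bound form a compact set.

Let $a_i,b_i\in\mathbb R^n$ have Gram matrices $B_-$ and $B_+$, respectively, so that $|a_i|^2+|b_i|^2\le\beta$. The families $(x_i,a_i)$ and $(y_i,b_i)$ have equal Gram matrices. Hence there is an orthogonal matrix
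$$U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}\quad\text{with}\quad U(x_i,a_i)=(y_i,b_i)\ \text{ for all } i.$$
By applying a common orthogonal map to the $b_i$, we may assume that $U_{22}=-H$ with $H\succeq0$. We use the standard feedback formula
$$Q=U_{11}+U_{12}(I+H)^{-1}U_{21}.$$
For any $x$, the vector $s(x)=(I+H)^{-1}U_{21}x$ satisfies $U(x,s(x))=(Qx,s(x))$. Thus $|Qx|=|x|$, and $Q$ is orthogonal.

Put $t_i=s(x_i)-a_i$. Subtracting the two identities for $U$ gives
$$U(0,t_i)=(Qx_i-y_i,\,-Ht_i),\qquad t_i=(I+H)^{-1}(b_i-a_i).$$
Therefore $|Qx_i-y_i|\le|t_i|\le\sqrt{2\beta}=(8d)^{1/4}\sqrt\varepsilon$. Taking the inner product with $U(x_j,a_j)=(y_j,b_j)$ gives
$$\langle Qx_i-y_i,y_j\rangle=\big\langle b_i-a_i,\ (I+H)^{-1}(a_j+Hb_j)\big\rangle .$$
Since $(I+H^2)(I+H)^{-2}\preceq I$, the second vector on the right has norm at most $\sqrt\beta$. The score error is therefore at most $\sqrt2\,\beta=2\sqrt d\,\varepsilon$.

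For the lower bound, use the example of Theorem 3 with $\theta=0$. There $|x_i|=|y_i|$, so
$$\langle y_i,y_i\rangle-\langle Qx_i,y_i\rangle=\tfrac12|Qx_i-y_i|^2 .$$
By (4), this is $\gtrsim\min\{1,\sqrt d\,\varepsilon\}$ for some $i$. ∎

### 7.6 Proof of Theorem 5

Fix $a_0\in\mathcal S$, and put $x_a=(a-a_0)/2$ and $y_a=(f(a)-f(a_0))/2$. These vectors lie in the unit ball. The map $f$ changes squared distances by at most $3\eta$, so by polarization the inner products of the two families differ by at most $2\eta$.

The vectors $x_a$ have thickness at least $\omega/4$, and some finite subfamily has thickness at least $\omega/5$. Theorem 3 applies to every finite subfamily containing that one, with error $\lesssim\Phi(d,2\eta,\omega/5)\lesssim\Phi(d,\eta,\omega)$. By compactness of $O(d)$, a single $Q$ achieves this bound for all $a$. The isometry $a\mapsto Q(a-a_0)+f(a_0)$ proves the upper bound.

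For the lower bound, take the families $\mathcal A,\mathcal B\subset\mathbb R^{d-1}$ of Theorem 3, with $\varepsilon=\eta$ and $\theta=3\omega$, and close each under negation. Let
$$\mathcal S_0=(\mathcal A\times\{0\})\cup(\mathcal B\times\{1\}).$$
Let $f$ fix the first part and send $(x,1)$ to $(-x,1)$.

Only distances between the two parts change. They are at least 1 before and after applying $f$, and their squares change by $4|\langle x,x'\rangle|\le2\eta$. Thus $f$ is an $\eta$-near-isometry. The diameter of $\mathcal S_0$ lies in $[1,\sqrt5]$. Its width in a unit direction $(v,t)$ is at least $\max\{2\theta|v|,|t|\}\ge\theta$.

Suppose that an isometry with linear part $Q$ is uniformly within $r$ of $f$. Subtracting its errors at the two points corresponding to $\pm x$ gives
$$|(Q-I)(x,0)|\le r\ \ (x\in\mathcal A),\qquad|(Q+I)(x,0)|\le r\ \ (x\in\mathcal B).$$
The derivation of (4) applies unchanged and gives $r\gtrsim\Phi(d-1,\eta,3\omega)\gtrsim\Phi(d,\eta,\omega)$. Scaling the set and its image by $1/3$ completes the proof. ∎
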